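\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Span}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Mesh-Uniform Parameter Robustness \\
of Subspace Correction Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed mesh, finitely many rank tests decide whether an exact additive
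subspace-correction preconditioner is robust in its penalty weights.  We show
that no algorithm decides whether this robustness survives mesh refinement.
The setting is the augmented-Lagrangian Stokes operator on uniform meshes of a
square with free-slip walls, preconditioned by vertex patches and an exactly
solved subelement.  The input is the finite element, together with that
subelement.  It has continuous velocities, discontinuous pressures, and
polynomial shape functions with rational coefficients and unrestricted degree.
Robustness uniform in the penalty and over all sufficiently fine meshes is
$\Sigma^0_2$-complete, hence strictly harder than the halting problem.  This
remains true among elements that are uniformly inf-sup stable and pass the
kernel test on every mesh.  Those two hypotheses are themselves undecidable:
the first is $\Sigma^0_1$-complete and the second is $\Pi^0_1$-complete.  On
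the positive side, an inf-sup constant above a computable threshold on one mesh
certifies stability on all finer meshes.  The hardness results extend to
no-slip walls if derivative degrees of freedom are admitted.  They concern the
class of all elements, and not any element in current use.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An augmented-Lagrangian method for incompressible flow depends on a solver for
the velocity block $A_0+\tau K^\top K$, where $K$ is a discrete divergence and
$\tau$ is large~\cite{benzi,fmsw}.  Patch-based subspace correction is the
standard choice, and its condition number should be bounded independently of
both $\tau$ and the mesh.  The known proofs treat one family of finite elements
at a time.  They establish a uniform inf-sup inequality and split the
discretely divergence-free fields stably among the correction
spaces~\cite{schoberl}.

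On a single mesh there is an exact criterion.
Bhattacharjee~\cite{bhattacharjee} proved that an exact additive correction is
robust for all nonnegative weights of several penalties precisely when its
spaces decompose every joint kernel, and turned this into a finite algorithm.
That work leaves uniformity under refinement open.  On uniform meshes a finite
criterion for uniformity looks plausible, because every matrix in the sequence
is assembled from one reference cell.

We show that there is none.  We fix the Stokes problem on a square with
free-slip walls, its uniform meshes, and a two-level vertex-patch method.  Only
the polynomial shape spaces vary, including those of the subelement that
serves as the coarse space, and their degree is unrestricted.  Let $\beta_n$ be
the inf-sup constant on the $n\times n$ mesh, and let $\kappa_n^\ast$ be the
supremum of the preconditioned condition number over $\tau\ge0$.  We study
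three properties of an element:
\begin{itemize}
 \item[(S)] \emph{stability}: $\inf_n\beta_n>0$;
 \item[(K)] \emph{the kernel condition} holds on every mesh;
 \item[(R)] \emph{mesh-uniform robustness}:
 $\limsup_{n\to\infty}\kappa_n^\ast<\infty$.
\end{itemize}

\paragraph{Contributions} In this setting we prove the following.
\begin{enumerate}
 \item The sequence $\kappa_n^\ast$ can be programmed.  Every program yields
 an element satisfying (S) and (K) for which $\kappa_n^\ast$ is exponentially
 large on the meshes selected by the program and bounded on all others
 (Theorem~\ref{thm:robust}).
 \item Inf-sup stability is undecidable, even for elements with no spurious
 pressure mode on any mesh (Theorem~\ref{thm:stability}).  For stable elements
 it is undecidable whether some patch radius gives (R), and the least such
 radius has no computable bound (Theorem~\ref{thm:kernel}).
 \item With two penalties and patches of radius at least two, mesh-uniform
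 robustness on the quadrant is undecidable even when it holds for each penalty
 separately (Theorem~\ref{thm:two}).
 \item If $\beta_N\ge C_\ast N^{-1/2}$ on one mesh, where $C_\ast$ is
 computable from the element, then $\beta_n$ is bounded below for all $n\ge N$
 (Theorem~\ref{thm:certificate}).
 \item Properties (S), (K), and (R) are complete for the classes $\Sigma^0_1$,
 $\Pi^0_1$, and $\Sigma^0_2$, respectively
 (Theorem~\ref{thm:classification}).
\end{enumerate}

The last result says what computation can establish.  Stability can always be
confirmed by a finite calculation, but cannot always be refuted by one.  For
the kernel condition the situation is reversed.  Mesh-uniform robustness can
in general be neither confirmed nor refuted.

The mechanism is a corner effect.  High-order edge modes carry a signal from
cell to cell, and the boundary condition reflects it.  The position of the
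signal stores two counters, and reflection tests them for zero.  The discrete
divergence constraint can therefore run a counter machine that starts in a
corner of the square.  A Fourier or half-plane analysis contains no corner and
does not see this computation (Remark~\ref{rem:fourier}).

\section{Related work}\label{sec:related}

Kernel decompositions for one penalty go back to Sch\"oberl~\cite{schoberl}
and to Lee, Wu, Xu, and Zikatanov~\cite{lwxz}.  The characterization for
several penalties is due to Bhattacharjee~\cite{bhattacharjee}, as is the
ordering-cone argument that we use in Theorem~\ref{thm:two}.  Vertex patches
with a low-order space on the same mesh are the usual two-level method for
high-order elements~\cite{pavarino}.

Finite computations are widely used as evidence for mesh-uniform statements.
Examples are the numerical inf-sup test~\cite{chapelle} and the conjectures on
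stability and kernel decomposition formulated in~\cite{fms}.  Stenberg's
macroelement technique~\cite{stenberg} gives a rigorous sufficient condition
for stability, and local Fourier analysis predicts multigrid rates when the
boundary receives suitable extra treatment~\cite{brandt}.  That corners pose a
separate invertibility problem is known from the theory of quarter-plane
Toeplitz operators~\cite{douglas}.  We know of no earlier result that excludes
a general test for inf-sup stability or for robustness of a preconditioner.

The computational ingredients are classical.  Minsky proved that two counters
suffice for universal computation~\cite{minsky}, and the identification of
counters with the position of an automaton on a two-dimensional tape goes back
to Blum and Hewitt~\cite{blum}.  The closest analytic precedents known to us
are Gamarnik's use of counter machines to prove that stability of constrained
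random walks in an orthant is undecidable~\cite{gamarnik}, and Grabowski's
undecidability theorem for $\ell^2$-kernels of group-ring
elements~\cite{grabowski}.  For quantum spin systems the spectral gap is
undecidable~\cite{cubitt}, and low-energy behavior can change at an enormous
system size~\cite{bausch}; see~\cite{shiraishi} for a related question about
kernels.  Those Hamiltonians act on spaces of dimension exponential in the
number of sites.  The matrices here are sparse finite-element matrices with a
bounded number of unknowns per cell.  Theorem~\ref{thm:certificate} is a
finite-size criterion in the spirit of Knabe~\cite{knabe}, proved with a
standard quadratic partition of unity.

\section{The operator family}\label{sec:notation}

Write $\QQ_k$ for the polynomials of degree at most $k$ in each of two
variables, and $\PP_k$ for those of total degree at most $k$.  Unsubscripted
norms are Euclidean or $L^2$ norms, and $|\cdot|_j$ is the $H^j$ seminorm.  The
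symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that may
depend on the element and the patch radius, but not on the mesh or the weights.

\paragraph{Elements and meshes}
An \emph{element} is a triple $(\mathcal P_0,\mathcal P,\mathcal Q)$ of
finite-dimensional polynomial spaces on $[0,1]^2$, given by bases with rational
coefficients, such that
\begin{equation}
 \QQ_2^2\subseteq\mathcal P_0\subseteq\mathcal P,
 \qquad \PP_0\subseteq\mathcal Q .
\end{equation}
We also require $\mathcal P$ to be \emph{local}: every member that vanishes at
the four vertices is a sum of members that each vanish on at least three edges.
All these conditions can be checked by linear algebra.

The quantities below are invariant under dilation.  For $n\ge2$ we therefore
take $\Omega_n=(0,n)^2$, with unit cells indexed by $X_n=\{0,\ldots,n-1\}^2$.
The corner cell is $o=(0,0)$, and distances between cells are measured in the
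maximum norm.  The velocity space $V_n$ consists of the continuous fields that
are cellwise translates of members of $\mathcal P$ and satisfy $v\cdot\nu=0$ on
$\partial\Omega_n$.  The pressure space $Q_n$ consists of all functions that
are cellwise translates of members of $\mathcal Q$.

\paragraph{The operator}
Let $\Pi$ be the $L^2$ projection onto $Q_n$, put $K=\Pi\Div$, and define
$A(\tau)$ by
\begin{equation}
 \norm v_{A(\tau)}^2=2\norm{\varepsilon(v)}^2+\tau\norm{Kv}^2,
 \qquad v\in V_n,\quad\tau\ge0 ,
 \label{eq:family}
\end{equation}
where $\varepsilon$ is the symmetric gradient.  The form is positive definite
because no nonzero rigid motion satisfies the boundary condition.  The inf-sup
constant $\beta_n$ is the largest number such that every $p\in Q_n$ of mean
zero equals $Kv$ for some $v\in V_n$ with $\beta_n|v|_1\le\norm p$.  It is zero
if some such $p$ has no preimage.

\paragraph{Correction spaces}
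The coarse space $V_{n,0}$ consists of the fields in $V_n$ that are cellwise in
$\mathcal P_0$.  Fix an integer $r\ge1$.  Each mesh vertex $z$ has a patch
space, consisting of the fields in $V_n$ supported in $z+[-r,r]^2$; the choice
$r=1$ gives vertex stars.  By locality the patch spaces span $V_n$.  With $I_i$
the inclusions of all these spaces $V_{n,i}$, set
\begin{equation}
 \begin{aligned}
 P(\tau)^{-1}&=\sum_iI_i\bigl(I_i^\top A(\tau)I_i\bigr)^{-1}I_i^\top,
 \qquad
 \kappa_n^\ast=\sup_{\tau\ge0}\kappa\bigl(P(\tau)^{-1}A(\tau)\bigr),\\
 C_{\rm sd}(\tau)&=\sup_{v\ne0}\ \min\Bigl\{
   \sum_i\norm{v_i}_{A(\tau)}^2\big/\norm v_{A(\tau)}^2:
   v=\sum_iv_i,\ v_i\in V_{n,i}\Bigr\}.
 \end{aligned}
\end{equation}

\begin{proposition}[Fixed-mesh theory]\label{prop:fixed}
On every mesh,
\begin{equation}
 C_{\rm sd}(\tau)\le\kappa\bigl(P(\tau)^{-1}A(\tau)\bigr)
 \le(4r^2+1)\,C_{\rm sd}(\tau).
 \label{eq:identity}
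\end{equation}
Moreover, $\kappa_n^\ast<\infty$ if and only if the kernel condition
$\ker K=\sum_i(V_{n,i}\cap\ker K)$ holds.
\end{proposition}

\begin{proof}
The condition number is the product of $C_{\rm sd}$ and the overlap constant,
which is at least one; see~\cite{xu} and \cite[Prop.~2]{bhattacharjee}.  The
energy is a sum over cells, and at most $4r^2+1$ correction spaces are nonzero
on a cell, so the overlap constant is at most $4r^2+1$.  The second statement
is the one-penalty case of~\cite[Thm.~7]{bhattacharjee}.
\end{proof}

Under (K), property (R) is thus equivalent to $\sup_n\kappa_n^\ast<\infty$.

\paragraph{Programs}
A property of finite inputs is $\Sigma^0_1$, $\Pi^0_1$, $\Sigma^0_2$, or
$\Pi^0_2$ if it is obtained from a decidable relation by the integer
quantifiers $\exists$, $\forall$, $\exists\forall$, or $\forall\exists$,
respectively.  It is \emph{complete} for its class if every property in the
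class reduces to it by a computable map.  Complete properties are undecidable,
and a $\Sigma^0_2$-complete property is not $\Pi^0_2$~\cite{soare}.

A \emph{program} is a register machine started with all registers zero.  Each
instruction either increments a register, or decrements it if it is positive
and branches on whether it was.  Some instructions are \emph{flagged}, and the
program may halt.  Register machines are universal~\cite{minsky}, so halting is
$\Sigma^0_1$-complete.  The property of executing flagged instructions only
finitely often is $\Sigma^0_2$-complete.  Indeed, a program can enumerate a
computably enumerable set and execute one flagged instruction for each new
member, and finiteness of such sets is
$\Sigma^0_2$-complete~\cite[Ch.~IV]{soare}.

\section{Elements with a prescribed constraint}\label{sec:elements}

Fix $k\ge2$.  The base pair of continuous $\QQ_k^2$ velocities and
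discontinuous $\PP_{k-1}$ pressures is uniformly inf-sup stable on these
meshes, already with velocities that vanish on the
boundary~\cite[Ch.~II, \S3]{girault}.  Let $V_n^b$ be its free-slip velocity
space.  We enrich this pair so that the discrete divergence acquires a second
diagonal block of our choice.

Let $\mathcal S$ be a finite set of \emph{channels}, let
$\mathcal E=\{\pm e_1,\pm e_2\}$, and call the members of
$\mathcal A=\mathcal S\times\mathcal E$ \emph{ports}.  The port $(s,e)$ belongs
to the edge of a cell with outward normal $e$.  On $X_n\times\mathcal A$ define
the involution
\begin{equation}
 \sigma(x,s,e)=
 \begin{cases}
  (x+e,s,-e),&x+e\in X_n,\\
  (x,s,e),&x+e\notin X_n.
 \end{cases}
\end{equation}
Write $\one_c$ for a coordinate vector, and let $\Sigma\one_c=\one_{\sigma c}$.
Let $C_0$, $C_1$, $C_2$ be rational matrices with $q$ rows.  The columns of
$C_0$ and $C_1$ are indexed by $\mathcal A$, and $C_2$ has linearly independent
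columns, possibly none.  Letting these matrices act cell by cell, put
\begin{equation}
 B=\begin{bmatrix}C_0+C_1\Sigma&C_2\end{bmatrix}.
 \label{eq:B}
\end{equation}
The two column blocks correspond to \emph{port coordinates} and \emph{bubble
coordinates}.

\begin{lemma}[Realization]\label{lem:realization}
From $C_0,C_1,C_2$ and a set $\mathcal S_0\subseteq\mathcal S$ of coarse
channels one can compute an element with $\QQ_k^2\subseteq\mathcal P_0$ and
$\mathcal Q=\PP_{k-1}\oplus\Span\{\pi_1,\ldots,\pi_q\}$, where the $\pi_i$ are
orthonormal and orthogonal to $\QQ_k$.  If $\mathcal S_0=\varnothing$, then
$\mathcal P_0=\QQ_k^2$.  On each mesh there is an injective map $\Phi$ with
$V_n=V_n^b\oplus\range\Phi$, and the following hold for $v=v^b+\Phi\xi$.
\begin{enumerate}
 \item[(a)] $v\in V_{n,0}$ if and only if $\xi$ is supported on port
 coordinates of coarse channels.
 \item[(b)] For a port coordinate $c$, the field $\Phi\one_c$ is supported in
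 the cells of $c$ and $\sigma c$.  For a bubble coordinate it is supported in
 the cell of $c$.  If $v$ vanishes on a cell, so do all coordinates of $\xi$
 at that cell.
 \item[(c)] $Kv^b$ is cellwise in $\PP_{k-1}$, and $K\Phi\xi$ is the
 combination of the translates of the $\pi_i$ with coefficient vector $B\xi$.
 Moreover,
 \begin{equation}
  \norm v_{A(\tau)}^2\asymp
  \norm{v^b}_{A(\tau)}^2+\norm\xi^2+\tau\norm{B\xi}^2 .
  \label{eq:energy}
 \end{equation}
 \item[(d)] If $B$ is onto, then $\beta_n^{-1}\asymp1+\norm{B^\dagger}$, where
 $B^\dagger$ is the least-norm right inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_j$ be the Legendre polynomials on $[0,1]$, and take
$\pi_i(\zeta)=(2j+1)\ell_j(\zeta_1)\ell_j(\zeta_2)$ with $j=k+i$.  Number the
channels $s=1,2,\ldots$ and put $f_s(t)=\frac{d}{dt}(t-t^2)^{k+s}$.  These
polynomials have mean zero, vanish at least to second order at $0$ and $1$, and
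have distinct degrees greater than $k$.  Let $t_e=t_{-e}$ be the positive
coordinate vector perpendicular to $e$, and parametrize each edge by the
corresponding coordinate.

For a port $a=(s,e)$ we construct polynomial fields $\phi_a^\pm$ with trace
\begin{equation}
 \phi_a^\pm=f_s\,(t_e\pm e)
 \quad\text{on the edge with normal }e
 \label{eq:trace}
\end{equation}
and trace zero on the other edges.  For each column $j$ of $C_2$ we construct a
field $\psi_j$ with zero trace.  In addition we require
\begin{equation}
 \Pi\Div\phi_a^+=\sum_i(C_0)_{ia}\pi_i,\quad
 \Pi\Div\phi_a^-=\sum_i(C_1)_{ia}\pi_i,\quad
 \Pi\Div\psi_j=\sum_i(C_2)_{ij}\pi_i .
 \label{eq:moments}
\end{equation}
Multiplication by an affine function extends the trace \eqref{eq:trace} to the
cell.  Since $f_s$ has mean zero, the divergence of this extension has mean
zero, as do the right-hand sides of \eqref{eq:moments}.  Let
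$b=(\zeta_1(1-\zeta_1)\zeta_2(1-\zeta_2))^2$.  The form
$(\Div(b\nabla p),p')=-(b\nabla p,\nabla p')$ is definite on
$\mathcal Q/\PP_0$.  Hence a rational linear system gives a correction
$b\nabla p$, with $p\in\mathcal Q$, that enforces \eqref{eq:moments} and leaves
the trace unchanged.

Let $\mathcal P$ be spanned by $\QQ_k^2$ and all these fields, and
$\mathcal P_0$ by $\QQ_k^2$ and the $\phi_a^\pm$ of the coarse channels.  Then
$\mathcal P$ is local.  The new fields are linearly independent modulo
$\QQ_k^2$: the traces determine the coefficients of the $\phi_a^\pm$, and the
moments of the divergence against the $\pi_i$ then determine those of the
$\psi_j$.

Consider a field that is cellwise in $\mathcal P$, with coefficients
$w^\pm(x,a)$ for $\phi_a^\pm$ in cell $x$.  By the degrees of the $f_s$,
continuity and the boundary condition act separately on its $\QQ_k^2$ part and
on each channel.  By \eqref{eq:trace}, continuity between the cells $x$ and
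$x+e$ means $w^\pm(x,s,e)=w^\mp(x+e,s,-e)$.  On a wall, $v\cdot\nu=0$ means
$w^+(x,s,e)=w^-(x,s,e)$.  Together these conditions say $w^-=\Sigma w^+$.  Let
$\xi$ consist of $w^+$ and the coefficients of the $\psi_j$.  This defines
$\Phi$ and proves (a) and (b).

The first part of (c) follows from $\Div\QQ_k^2\subseteq\QQ_k$ and
\eqref{eq:moments}.  On the reference cell, compare $\norm{\varepsilon(v)}^2$
with the sum of $\norm{\varepsilon(v^b)}^2$ and the squares of the new
coefficients.  Both forms on $\mathcal P$ have the rigid motions as kernel, so
they are equivalent.  Summation over cells gives \eqref{eq:energy}.  In the
same way $|v|_1^2\asymp|v^b|_1^2+\norm\xi^2$.  The equation $Kv=p$ splits into
an equation for the stable base pair and an equation with matrix $B$, which
proves (d).
\end{proof}

\begin{lemma}[Adapted basis]\label{lem:adapted}
Suppose the coefficient space has a basis $(b_\mu)$ such that each
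$\Phi b_\mu$ lies in a correction space and, for some $d_\mu\ge0$,
\begin{equation}
 \Bigl\lVert\sum_\mu\lambda_\mu b_\mu\Bigr\rVert^2\asymp\sum_\mu\lambda_\mu^2,
 \qquad
 \Bigl\lVert B\sum_\mu\lambda_\mu b_\mu\Bigr\rVert^2
 \asymp\sum_\mu d_\mu\lambda_\mu^2
 \qquad\text{for all }\lambda.
\end{equation}
Then $\kappa_n^\ast\lesssim1$.
\end{lemma}

\begin{proof}
Assign $v^b$ to the coarse space and each term $\lambda_\mu\Phi b_\mu$ to one
space containing it.  By \eqref{eq:energy} the energy is equivalent to
$\norm{v^b}_{A(\tau)}^2+\sum_\mu(1+\tau d_\mu)\lambda_\mu^2$, and this
expression is additive over the pieces.  Thus $C_{\rm sd}(\tau)\lesssim1$, and
\eqref{eq:identity} applies.
\end{proof}

\begin{remark}[No-slip walls]\label{rem:noslip}
The boundary condition $v=0$ can be treated with elements of Hermite type.  On
an edge with normal $e=\pm e_i$, call $\partial_i(v\cdot t_e)$ the shear.
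Require that the jump of the shear across each interior edge have degree at
most $k$, so that its higher Legendre moments are shared degrees of freedom.
In place of \eqref{eq:trace}, give $\phi_a^\pm$ the trace $\pm f_se$ and the
shear $f_s$ on its edge, and zero trace and shear on the others.  For $e=e_1$
one such field is $f_s(\zeta_2)(\pm\zeta_1,\zeta_1^2(\zeta_1-1))$, and the
corrections $b\nabla p$ change neither trace nor shear.  The interface and wall
conditions again say $w^-=\Sigma w^+$.  Lemmas~\ref{lem:realization}
and~\ref{lem:adapted}, and therefore all of Section~\ref{sec:hardness}, hold
unchanged for these elements.
\end{remark}

\section{Programs as constraint matrices}\label{sec:walkers}

A \emph{walker} has a finite set $S$ of states, a start state $s_0$, and a set
of \emph{marked} states.  Each state $s$ has a direction $e(s)\in\mathcal E$
and two successors $s^+$ and $s^\circ$.  From cell $x$ in state $s$, the walker
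moves to $x+e(s)$ and enters $s^+$ if that cell exists.  Otherwise it is
\emph{blocked}: it stays in $x$ and enters $s^\circ$.

The walker is \emph{returning} if, for every $n\ge2$ and $x\in X_n$, the run
from $(x,s_0)$ re-enters $s_0$, and does so for the first time in the cell $x$.
We call this closed run the \emph{tour} of $x$ and write $T_x$ for its number
of steps, suppressing the dependence on $n$.

\begin{lemma}[Simulation]\label{lem:simulation}
From a program one can compute a returning walker with the following
properties.  There are integers $1=N_0<N_1<\cdots$, one $N_j$ with $j\ge1$ for
each executed instruction.  Let
\begin{equation}
 \F=\{n:N_{j-1}<n\le N_j\text{ and the $j$th executed instruction is flagged,
 for some }j\}.
 \label{eq:flagged}
\end{equation}
\begin{enumerate}
 \item[(a)] For $x\ne o$, the tour of $x$ has at most three steps and no
 marked state.
 \item[(b)] If $n\notin\F$, the tour of $o$ has no marked state.  If $n\in\F$,
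 its last state before the return is marked.
 \item[(c)] If $n\in\F$, or if the program does not halt, the tour of $o$
 reaches distance $n-1$ from $o$, and $T_o\ge n$.  Until the run from $o$
 reaches distance $n-1$, it agrees with the run on every finer mesh.
 \item[(d)] If the program halts after $j$ instructions, the tour of $o$ is
 the same for all $n>N_j$ and reaches distance $N_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The walker first tries to move left.  If it succeeds, it moves right and
re-enters $s_0$.  If it is blocked, it tries to move down; if that succeeds, it
moves up and re-enters $s_0$.  This proves (a).  A walker blocked both times is
at $o$, and from then on we regard its coordinates as two counters.  A move in
direction $e_i$ increments counter $i$, and a move in direction $-e_i$
decrements it with a zero test.

We use Minsky's simulation~\cite[Ch.~14]{minsky}.  Each register is assigned a
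prime, and its content is the exponent of that prime in an integer $N$.
Between instructions the counters are $(N,0)$, and one initial increment sets
$N=1$.  An instruction multiplies $N$ by one of the primes, or divides by it if
possible.  Each instruction is implemented by its own finite block of states,
and meanwhile the counters do not exceed $\bar pN$, where $\bar p\ge2$ bounds
the primes used.

After each instruction we multiply $N$ by a fixed prime $p_\ast>\bar p^{\,2}$,
which does not change the registers.  Call an instruction together with this
multiplication a round, and let $N_j$ be the value of $N$ after round $j$ when
the counters are unbounded.  Then
$N_j\ge p_\ast N_{j-1}/\bar p>\bar pN_{j-1}$, so the largest counter value in
round $j$ is exactly $N_j$.  On the $n\times n$ mesh, an increment is therefore
first blocked during round $j$ if and only if $N_{j-1}<n\le N_j$.

When the program halts or an increment is blocked, the walker goes home: it
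moves left until blocked, moves down until blocked, and re-enters $s_0$.  We
use two copies of this two-state routine.  The second is entered exactly when
an increment is blocked in the round of a flagged instruction, and its two
states are the only marked ones.  If the program does not halt, then
$N_j\to\infty$, so an increment is eventually blocked on every mesh.  The
walker is thus returning.  A blocked increment occurs at distance $n-1$ from
$o$, and (b)--(d) follow.
\end{proof}

The set $\F$ is finite exactly when the program executes flagged instructions
finitely often.

We now use the states as channels.  Define a map of ports by
\begin{equation}
 \delta(s,e)=
 \begin{cases}
  (s^\circ,e(s^\circ)),&e=e(s),\\
  (s^+,e(s^+)),&e\ne e(s),
 \end{cases}
\end{equation}
let it act cellwise, and put $F=\delta\circ\sigma$ on $X_n\times\mathcal A$.
On the coordinates $(x,s,e(s))$, the map $F$ performs one step of the walker.
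The matrix $W$ defined by $W\one_c=\one_{Fc}$ is a cellwise matrix times
$\Sigma$.  The product $WW^\top$ is diagonal and counts preimages under $F$, so
$\norm W^2\le|\mathcal A|$.  With $\theta=1/|\mathcal A|$ we have
\begin{equation}
 \theta\le\tfrac14,\qquad\theta\norm W\le\tfrac12 .
 \label{eq:theta}
\end{equation}
Call $c_x=(x,s_0,e(s_0))$ the start coordinate of $x$, and let $D$ be the
diagonal projection that annihilates exactly the start coordinates.  For
$0<\vartheta\le\theta$ set
\begin{equation}
 L_\vartheta=D-\vartheta W,
 \qquad
 z_{x,\vartheta}=\sum_{t=0}^{T_x-1}\vartheta^t\one_{F^tc_x},
 \qquad z_x=z_{x,\theta}.
\end{equation}

\begin{lemma}[Tour coordinates]\label{lem:tours}
For a returning walker, the vectors $z_{x,\vartheta}$, $x\in X_n$, have
disjoint supports, and
\begin{equation}
 L_\vartheta z_{x,\vartheta}=-\vartheta^{T_x}\one_{c_x}.
 \label{eq:telescoping}
\end{equation}
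Every $w$ can be written uniquely as $w=\sum_x\alpha_xz_{x,\vartheta}+y$ with
$Dy=y$.  With absolute constants,
\begin{equation}
 \begin{gathered}
 \norm w^2\asymp\norm y^2+\sum_x\alpha_x^2,\qquad
 \tfrac12\norm y\le\norm{DL_\vartheta w}\le\tfrac32\norm y,\\
 \norm{L_\vartheta w}^2\asymp\norm y^2+\sum_x\vartheta^{2T_x}\alpha_x^2 .
 \end{gathered}
 \label{eq:tours}
\end{equation}
In particular, $L_\vartheta$ is invertible and
$\norm{L_\vartheta^{-1}}\asymp\vartheta^{-\max_xT_x}$.  The kernel of
$DL_\vartheta$ is spanned by the $z_{x,\vartheta}$, and $DL_\vartheta$ has a
right inverse on $\range D$ of norm at most $2$.
\end{lemma}

\begin{proof}
Each tour is a cycle of $F$ that contains exactly one start coordinate, and
distinct cycles of a map are disjoint.  The sum in \eqref{eq:telescoping}
telescopes.  The representation of $w$ is obtained with $\alpha_x=w(c_x)$, and
the first equivalence follows from $\sum_x\alpha_x^2\le\norm w^2$ and
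$1\le\norm{z_{x,\vartheta}}^2\le16/15$.  Finally,
\begin{equation}
 DL_\vartheta w=y-\vartheta DWy,\qquad
 (I-D)L_\vartheta w=-\sum_x\vartheta^{T_x}\alpha_x\one_{c_x}
                    -\vartheta(I-D)Wy .
\end{equation}
These identities and \eqref{eq:theta} give the remaining assertions.
\end{proof}

\begin{remark}\label{rem:fourier}
On a mesh that is periodic in at least one direction, the walker is never
blocked in both of its initial tests.  All tours then have at most three steps
and no marked state, and $L_\vartheta$ is uniformly invertible, whatever the
program does.  The long tours responsible for the failures below require a
corner.
\end{remark}

\section{Programming the behavior under refinement}\label{sec:hardness}

Throughout this section a program is given, and $\F$, $W$, $D$, and $\theta$
belong to its walker.  Every element is obtained from
Lemma~\ref{lem:realization}, so it is computable from the program and contains
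the pair $\QQ_k^2$--$\PP_{k-1}$ for the chosen $k\ge2$.  Whenever $DL_\theta$
is used as a block of $B$, the zero rows at the start coordinates are omitted.

We use two geometric facts repeatedly.  A field supported in two cells that
share an edge belongs to a patch space.  Two cells at distance at least $2r$
belong to no common patch.

\subsection{Robustness under both classical hypotheses}

\begin{theorem}[Programmable condition numbers]\label{thm:robust}
From a program one can compute an element that, for every $r\ge1$, satisfies
{\rm(S)} and {\rm(K)} and
\begin{equation}
 \kappa_n^\ast\lesssim1\quad\text{for }n\notin\F,
 \qquad
 \kappa_n^\ast\gtrsim16^n\quad\text{for }n\in\F,\ n>2r .
 \label{eq:programmable}
\end{equation}
\end{theorem}

\begin{proof}
Let $M$ be the diagonal projection onto the coordinates with a marked state,
and put $G=(I-D)WM$ and $L'=L_{\theta^2}$.  Take two copies of $S$ as channels,
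with port coordinates $w$ and $u$, and make all channels coarse.  Take bubble
coordinates $g$, also indexed by $X_n\times\mathcal A$, and define
\begin{equation}
 B(w,u,g)=\bigl(DL_\theta w,\ Gw+L'u-g\bigr).
\end{equation}
Since $M$ commutes with $\Sigma$, this has the form \eqref{eq:B}.  The coarse
space is characterized by $g=0$.  Only the last coordinate of a tour is mapped
to a start coordinate, so Lemma~\ref{lem:simulation} gives
\begin{equation}
 Gz_x=
 \begin{cases}
  \theta^{T_o-1}\one_{c_o},&x=o\text{ and }n\in\F,\\
  0,&\text{otherwise}.
 \end{cases}
 \label{eq:Gz}
\end{equation}

\emph{Stability.}  For a given right-hand side, solve the first block equation
with the right inverse from Lemma~\ref{lem:tours}, put $u=0$, and solve the
second for $g$.  Thus $\norm{B^\dagger}\lesssim1$, and
Lemma~\ref{lem:realization}(d) gives (S).

\emph{The kernel condition.}  The kernel of $K$ is the direct sum of
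$\Phi(\ker B)$ and a subspace of $V_n^b\subseteq V_{n,0}$.  In $\ker B$, the
vector $w$ is an arbitrary combination of the $z_x$, the vector $u$ is
arbitrary, and $g$ is determined by them.  Hence $\ker B$ is spanned by
\begin{equation}
 \bigl(z_x,\ -(L')^{-1}Gz_x,\ 0\bigr)
 \qquad\text{and}\qquad
 \bigl(0,\ \one_c,\ L'\one_c\bigr).
\end{equation}
The vectors of the first kind give coarse fields.  A vector of the second kind
has bubble coordinates only at $c$ and $Fc$, and the cell of $Fc$ is that of
$\sigma c$.  By Lemma~\ref{lem:realization}(b) it gives a field in a patch
space.  This proves (K).

\emph{Unflagged meshes.}  Let $n\notin\F$, so that every $Gz_x$ vanishes.
Consider the basis
\begin{equation}
 (z_x,0,0),\qquad
 (\one_c,0,G\one_c)\ \ (D\one_c=\one_c),\qquad
 (0,\one_c,L'\one_c),\qquad
 (0,0,\one_c),
\end{equation}
and call the four groups of coefficients $\alpha$, $y$, $u$, and $\rho$.  The
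first group gives coarse fields, and the other three give patch fields.  The
combination is $(\sum_x\alpha_xz_x+y,\,u,\,Gy+L'u+\rho)$, and its image under
$B$ is $(DL_\theta y,-\rho)$.  By \eqref{eq:tours}, their squared norms are
equivalent to $\norm\alpha^2+\norm y^2+\norm u^2+\norm\rho^2$ and to
$\norm y^2+\norm\rho^2$, respectively.  Lemma~\ref{lem:adapted} gives
$\kappa_n^\ast\lesssim1$.

\emph{Flagged meshes.}  Let $n\in\F$ and $n>2r$.  The field
$v=\Phi(z_o,0,Gz_o)$ lies in $\ker K$ and has
$\norm v_{A(\tau)}^2\lesssim1$.  By \eqref{eq:identity}, for each $\tau$ it has
a decomposition with $\sum_i\norm{v_i}_{A(\tau)}^2\lesssim\kappa_n^\ast$, and
$\kappa_n^\ast$ is finite by (K).  Letting $\tau\to\infty$ along a subsequence
gives a decomposition with
\begin{equation}
 v_i\in V_{n,i}\cap\ker K,\qquad
 \sum_i\norm{v_i}_{A(0)}^2\lesssim\kappa_n^\ast .
 \label{eq:limit}
\end{equation}
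The coefficients $(w_i,u_i,g_i)$ of $v_i$ lie in $\ker B$, so each $w_i$ is a
combination of the $z_x$.  If $z_o$ occurs in $w_i$, then $v_i$ is nonzero on
every cell of the tour of $o$, by Lemma~\ref{lem:realization}(b).  That tour
reaches distance $n-1\ge2r$, so $v_i$ is not a patch field.  Hence $z_o$ has
coefficient one in the coarse component $w_0$.  Since $g_0=0$, equations
\eqref{eq:Gz} and \eqref{eq:telescoping} yield
\begin{equation}
 L'u_0=-\theta^{T_o-1}\one_{c_o},
 \qquad
 u_0=\theta^{-T_o-1}z_{o,\theta^2}.
\end{equation}
By \eqref{eq:limit} and \eqref{eq:energy},
$\kappa_n^\ast\gtrsim\norm{u_0}^2\ge\theta^{-2T_o}\ge16^n$.
\end{proof}

The constants in \eqref{eq:programmable} come from the reference cell and do
not involve the run of the program.  One special case will be used again.
Given a program $\mathcal M$, let $\mathcal M^\sharp$ be obtained by erasing
its flags and replacing its halt by an endless loop of flagged instructions.
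For $\mathcal M^\sharp$,
\begin{equation}
 \F=
 \begin{cases}
  \varnothing,&\mathcal M\text{ does not halt},\\
  \{n:n>N_j\},&\mathcal M\text{ halts after $j$ instructions}.
 \end{cases}
 \label{eq:onset}
\end{equation}
In the second case the condition numbers stay bounded on all meshes up to
$N_j>j$ and are exponentially large on all sufficiently fine meshes.  The mesh
at which deterioration begins therefore has no computable bound.

\subsection{The hypotheses themselves}

\begin{theorem}[Inf-sup stability]\label{thm:stability}
From a program one can compute an element with $\mathcal P_0=\QQ_k^2$ that has
$\beta_n>0$ on every mesh and, for every $r\ge1$, satisfies {\rm(K)}.  If the
program halts, then {\rm(S)} and {\rm(R)} hold.  If it does not, then
$\beta_n\lesssim4^{-n}$, and $\kappa_n^\ast\gtrsim16^n$ for $n>2r$.
\end{theorem}

\begin{proof}
Take $B=L_\theta$, with no coarse channels and no bubbles.  Since $B$ is
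invertible, $\ker K\subseteq V_n^b$, which gives (K).
Lemmas~\ref{lem:realization}(d) and~\ref{lem:tours} give
$\beta_n\asymp\theta^{\max_xT_x}$.  If the program halts, the tour lengths are
bounded independently of $n$.  Then (S) holds and
$\norm{B\xi}\asymp\norm\xi$, so Lemma~\ref{lem:adapted} with the coordinate
basis gives (R).

If the program does not halt, then $T_o\ge n$ and $\beta_n\lesssim4^{-n}$.  For
$n>2r$, the tour of $o$ first reaches distance $2r$ at a time $t$ independent
of $n$.  Decompose $v=\Phi z_o$ in any way.  Let $w_i$ be the coefficient
vector of $v_i$, and let $\alpha_{o,i}$ and $y_i$ be its coordinates from
Lemma~\ref{lem:tours}.  The $\alpha_{o,i}$ sum to one, and only the at most
$4r^2$ patches containing $o$ contribute.  For each of these patches,
$0=w_i(F^tc_o)=\theta^t\alpha_{o,i}+y_i(F^tc_o)$, so \eqref{eq:tours} gives
$\theta^t|\alpha_{o,i}|\le2\norm{Bw_i}$.  The Cauchy--Schwarz inequality yields
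\begin{equation}
 \sum_i\norm{Kv_i}^2\ge\frac{\theta^{2t}}{16r^2},
 \qquad\text{whereas}\qquad
 \norm{Kv}^2=\theta^{2T_o}.
\end{equation}
Letting $\tau\to\infty$ in \eqref{eq:identity} gives
$\kappa_n^\ast\gtrsim\theta^{-2T_o}\ge16^n$.
\end{proof}

\begin{theorem}[Kernel condition and patch radius]\label{thm:kernel}
From a program one can compute two elements that satisfy {\rm(S)} and differ
only in $\mathcal P_0$.
\begin{enumerate}
 \item[(a)] For the first, $\kappa_n^\ast\lesssim1$ if $n\notin\F$, and
 $\kappa_n^\ast=\infty$ if $n\in\F$ and $n>2r$.
 \item[(b)] The second has $\mathcal P_0=\QQ_k^2$.  If the program does not
 halt, {\rm(R)} fails for every $r$.  If it halts after $j$ instructions,
 {\rm(R)} holds for all sufficiently large $r$ and fails for $r\le j/2$.
\end{enumerate}
Consequently, for stable elements, the existence of a radius that gives
{\rm(R)} is undecidable, and the least such radius has no computable bound.
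\end{theorem}

\begin{proof}
Take $B=DL_\theta$.  In (a) the coarse channels are the unmarked states, and in
(b) there are none.  Lemmas~\ref{lem:tours} and~\ref{lem:realization}(d) give
(S).

Suppose that every $\Phi z_x$ lies in a correction space.  By \eqref{eq:tours},
Lemma~\ref{lem:adapted} then applies to the basis formed by the $z_x$ and the
coordinate vectors in $\range D$, so $\kappa_n^\ast\lesssim1$.  This covers
$n\notin\F$ in (a), where every $\Phi z_x$ is coarse.  It also covers a halting
program and large $r$ in (b), where every tour fits in a patch.

Suppose instead that the tour of $o$ reaches distance $2r$ and uses a channel
that is not coarse.  Then $z_o$ occurs in the coefficients of no kernel field
of any correction space.  The kernel condition fails at $\Phi z_o$, and
$\kappa_n^\ast=\infty$.  By Lemma~\ref{lem:simulation}, and because $N_j>j$,
this gives the failures in (a) and (b).  Finally, a computable bound on the
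least radius would be a computable bound on halting times.
\end{proof}

\subsection{Two penalties}

Split the pressure shape space orthogonally as
$\mathcal Q=\mathcal Q_1\oplus\mathcal Q_2$.  With the corresponding
projections $\Pi_j$, replace the penalty in \eqref{eq:family} by
$\tau_1\norm{\Pi_1\Div v}^2+\tau_2\norm{\Pi_2\Div v}^2$, and write
$\kappa_n(\tau_1,\tau_2)$ for the preconditioned condition number.  The bounds
\eqref{eq:identity} remain valid.  On a fixed mesh, the singleton kernel tests
do not imply the joint one~\cite{bhattacharjee}.  Under refinement, the joint
behavior is undecidable even when both singletons are uniformly under control.

\begin{theorem}[Separately robust penalties]\label{thm:two}
Let $r\ge2$.  From a program one can compute an element satisfying {\rm(S)} and
a splitting of $\mathcal Q$ such that $\kappa_n(\tau_1,\tau_2)\lesssim1$
whenever $\min(\tau_1,\tau_2)\le1$ or $n\notin\F$, whereas
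$\sup_\tau\kappa_n(\tau,\tau)=\infty$ for $n\in\F$, $n>2r$.
\end{theorem}

\begin{proof}
Duplicate the states other than $s_0$ so that the walker records the parity of
its step count.  The states then have two colors, and each successor of a state
either has the other color or is $s_0$.  Writing $D=D_1+D_2$ by color, we have
$D_jWD_j=0$.  Use the element of Theorem~\ref{thm:kernel}(a) for this walker.
Let $\mathcal Q_2$ be spanned by the $\pi_i$ of color two, and let
$\mathcal Q_1$ be its orthogonal complement in $\mathcal Q$.  The two penalties
act on $w$ through $B_j=D_j(I-\theta W)$.  Equal weights recover the
one-penalty problem, which gives the last assertion.

For the upper bound, assign $v^b$ to the coarse space and treat the two
ordering cones separately.  Let $\tau_1\ge\tau_2$; the other case is the same
with the colors exchanged.  The matrix $U=I+\theta D_1W$ has inverse
$I-\theta D_1W$ and satisfies $B_1U=D_1$.  Each field $\Phi U\one_c$ is
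supported in a chain of at most three cells, so it lies in a patch space.
Expanding a vector $u$ in the columns of $U$ therefore decomposes $\Phi u$ with
total energy
\begin{equation}
 \lesssim(1+\tau_2)\norm u^2+\tau_1\norm{B_1u}^2 .
 \label{eq:cone}
\end{equation}
If $\tau_2\le1$, take $u=w$.  If $n\notin\F$, write $w=\sum_x\alpha_xz_x+y$.
The sum is coarse, has norm $\lesssim\norm w$, and is annihilated by both
$B_j$.  Apply \eqref{eq:cone} to $u=y$, using $B_1y=B_1w$,
$\norm y\lesssim\norm w$, and
\begin{equation}
 \tau_2\norm y^2\le4\tau_2\norm{DL_\theta w}^2
 \le4\tau_1\norm{B_1w}^2+4\tau_2\norm{B_2w}^2 .
\end{equation}
In both cases $C_{\rm sd}\lesssim1$.
\end{proof}

\section{Finite tests and their limits}\label{sec:tests}

We return to arbitrary elements as defined in Section~\ref{sec:notation}, with
free-slip walls.  Theorem~\ref{thm:stability} shows that the absence of
spurious pressures on every mesh does not imply stability.  A quantitative test
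on one mesh does imply stability on all finer meshes.

\begin{theorem}[One-mesh certificate]\label{thm:certificate}
From an element one can compute a constant $C_\ast$ with the following
property.  If $\beta_N\ge C_\ast N^{-1/2}$ for some $N\ge2$, then
$\beta_n\ge\beta_N/C_\ast$ for all $n\ge N$.
\end{theorem}

\begin{proof}
Let $Q_n'$ consist of the pressures with mean zero on each cell, and let $J$ be
bilinear interpolation at the vertices.

\emph{Step 1: a preimage with small $L^2$ norm.}  Let $p\in Q_N'$, and choose
$v\in V_N$ with $Kv=p$ and $|v|_1\le\beta_N^{-1}\norm p$.  Reflect $v$ across
the walls, oddly in the normal component and evenly in the tangential one.  The
result is a $2N$-periodic $H^1$ field.  Let $\tilde v=\eta\ast v$, where $\eta$
is a fixed radial mollifier scaled to radius $N^{1/2}$.  Then $\tilde v$ has
the same symmetries, so $J\tilde v\in V_N$, and
\begin{equation}
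 \norm{v-\tilde v}\lesssim N^{1/2}|v|_1,\qquad
 |\tilde v|_1\le|v|_1,\qquad
 \norm{\tilde v-J\tilde v}_{H^1}\lesssim|\tilde v|_2\lesssim N^{-1/2}|v|_1 .
\end{equation}
The function $\Div v$ has mean zero on each cell.  For periodic $f$, the
cellwise Poincar\'e inequality gives
\begin{equation}
 (\Div\tilde v,f)=(\Div v,\eta\ast f)
 \lesssim|v|_1\,|\eta\ast f|_1\lesssim N^{-1/2}|v|_1\norm f ,
\end{equation}
so $\norm{\Div\tilde v}\lesssim N^{-1/2}|v|_1$.  Hence $u=v-J\tilde v\in V_N$
satisfies
\begin{equation}
 N^{1/2}\norm{Ku-p}+|u|_1+N^{-1/2}\norm u\lesssim\beta_N^{-1}\norm p .
 \label{eq:window}
\end{equation}

\emph{Step 2: discrete cutoffs.}  By locality, each velocity field splits as
$v=\sum_\gamma v_\gamma$ over the vertices, edges, and cells $\gamma$ of the
mesh.  The vertex terms are the nodal terms of $Jv$.  The edge terms are fixed
linear liftings of the traces of $v-Jv$ that vanish on all other edges, and the
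remaining cell terms have zero trace.  Each term belongs to the velocity space
and is supported in the cells containing $\gamma$.  For a Lipschitz function
$\chi$, put $\chi\diamond v=\sum_\gamma\chi(m_\gamma)v_\gamma$, where
$m_\gamma$ is the barycenter of $\gamma$.  On each cell $x$,
\begin{equation}
 \norm{\chi\diamond v-\chi(m_x)v}_{H^1(x)}
 \lesssim\operatorname{Lip}(\chi)\norm v_{L^2(x)} .
 \label{eq:commutator}
\end{equation}
The constant is bounded by the norms of the nine maps $v\mapsto v_\gamma$ on
the reference cell, and such a bound is computable.  No other constant in this
proof depends on the element.

\emph{Step 3: patching.}  Cover $\Omega_n$ by mesh-aligned $N\times N$ squares
$\omega$.  In each direction take the offsets
$0,\lfloor N/2\rfloor,2\lfloor N/2\rfloor,\ldots$ not exceeding $n-N$, together
with $n-N$.  The overlap is bounded, and each point is at distance at least
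$N/4$ from $\Omega_n\setminus\omega$ for some $\omega$.  Normalizing the
functions $\min\{N,\operatorname{dist}(\cdot,\Omega_n\setminus\omega)\}$ gives
cutoffs with $\sum_\omega\chi_\omega^2=1$ and
$\operatorname{Lip}(\chi_\omega)\lesssim N^{-1}$.

For $p\in Q_n'$, let $p_\omega=\chi_\omega(m_x)p$ on each cell $x$, so that
$\sum_\omega\norm{p_\omega}^2=\norm p^2$.  Let $u_\omega$ be given by Step~1 on
$\omega$ with datum $p_\omega$.  The field $\chi_\omega\diamond u_\omega$
vanishes on the sides of $\omega$ that are not walls of $\Omega_n$, so its
extension by zero lies in $V_n$.  Put
$u=\sum_\omega\chi_\omega\diamond u_\omega$.  On a cell $x$,
\begin{equation}
 Ku-p=\sum_\omega\Bigl[K\bigl(\chi_\omega\diamond u_\omega
        -\chi_\omega(m_x)u_\omega\bigr)
        +\chi_\omega(m_x)(Ku_\omega-p_\omega)\Bigr].
\end{equation}
Bounded overlap, \eqref{eq:commutator}, and \eqref{eq:window} give
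\begin{equation}
 N^{1/2}\norm{Ku-p}+|u|_1\le C\beta_N^{-1}\norm p .
 \label{eq:global}
\end{equation}

\emph{Step 4: cell means.}  Let $p\in Q_n$ have mean zero on $\Omega_n$.  By
the stability of the pair $\QQ_2^2$--$\PP_0$, some $u_0\in V_n$ has
$p-Ku_0\in Q_n'$ and $|u_0|_1\lesssim\norm p$.  Since $\beta_N\le\sqrt2$,
estimate \eqref{eq:global} extends to all such $p$ after enlarging $C$.  Set
$C_\ast=2C$.  The hypothesis then gives $\norm{Ku-p}\le\frac12\norm p$, and so
\begin{equation}
 (p,\Div u)\ge\tfrac12\norm p^2\ge\frac{\beta_N}{C_\ast}\norm p\,|u|_1 .
\end{equation}
This is the inf-sup inequality with constant $\beta_N/C_\ast$.
\end{proof}

\begin{theorem}[Classification]\label{thm:classification}
Fix $r\ge1$.  For the elements of Section~\ref{sec:notation}, with free-slip
walls, the following hold.
\begin{enumerate}
 \item[(a)] Property {\rm(S)} is $\Sigma^0_1$-complete.  The reduction uses
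 only elements that satisfy {\rm(K)}.
 \item[(b)] Property {\rm(K)} is $\Pi^0_1$-complete.  The reduction uses only
 elements that satisfy {\rm(S)}.
 \item[(c)] Property {\rm(R)} is $\Sigma^0_2$-complete.  The reduction uses
 only elements that satisfy both {\rm(S)} and {\rm(K)}.
\end{enumerate}
Property {\rm(R)} also remains undecidable when the coarse subelement is fixed
to be $\QQ_k^2$, for any one $k\ge2$.
\end{theorem}

\begin{proof}
On a given mesh all matrices are rational and computable.  The kernel condition
is a rank computation.  The number $\beta_n$, and the condition number at a
rational $\tau$, are real algebraic numbers that can be computed and compared
exactly.  Hence (K) is $\Pi^0_1$.  By Theorem~\ref{thm:certificate}, (S) holds
if and only if some $N$ has $\beta_2,\ldots,\beta_N>0$ and
$\beta_N\ge C_\ast N^{-1/2}$, so (S) is $\Sigma^0_1$.  By continuity in $\tau$,
(R) holds if and only if some integer $C$ bounds the condition number for all
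$n\ge C$ and all rational $\tau\ge0$, so (R) is $\Sigma^0_2$.

Theorem~\ref{thm:stability} reduces halting to (S) and also proves the last
assertion.  Theorem~\ref{thm:kernel}(a), applied to $\mathcal M^\sharp$,
reduces nonhalting of $\mathcal M$ to (K), by \eqref{eq:onset} and
Proposition~\ref{prop:fixed}.  The element of Theorem~\ref{thm:robust}
satisfies (R) if and only if $\F$ is finite, that is, if and only if the
program executes flagged instructions finitely often.  This proves (c).
\end{proof}

\begin{corollary}[No mesh-uniform criterion]\label{cor:criterion}
Fix $r\ge1$ and consider the elements that satisfy {\rm(S)} and {\rm(K)}.
\begin{enumerate}
 \item[(a)] On these elements, {\rm(R)} is not equivalent to any finite Boolean
 combination of conditions of the forms ``a given computable test passes on
 some mesh'' and ``a given computable test passes on every mesh.''
 \item[(b)] Suppose an effectively axiomatized theory proves {\rm(R)} only when
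 it is true.  Then one of these elements has $\sup_n\kappa_n^\ast<\infty$,
 although the theory does not prove {\rm(R)} for it.
\end{enumerate}
\end{corollary}

\begin{proof}
Every Boolean combination in (a) is $\Pi^0_2$.  By
Theorem~\ref{thm:classification}(c), an equivalence would make a
$\Sigma^0_2$-complete property $\Pi^0_2$.  For (b), consider the element that
Theorem~\ref{thm:robust} assigns to $\mathcal M^\sharp$.  By \eqref{eq:onset},
it has $\sup_n\kappa_n^\ast<\infty$ if $\mathcal M$ does not halt, and it
violates (R) otherwise.  If the theory proved (R) in every case of the first
kind, enumerating its proofs would enumerate the nonhalting programs, which is
impossible.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The finite kernel test for parameter robustness has no counterpart that decides
uniformity under refinement.  This is already so for one grad-div penalty on
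uniform meshes of a square with free-slip walls, when the finite element is
arbitrary.  In that setting uniform inf-sup stability, the kernel condition on
all meshes, and mesh-uniform robustness are complete for three different
classes of the arithmetical hierarchy.  Knowing the first two properties does
not make the third easier to decide.  Only stability always admits a finite
certificate, and Theorem~\ref{thm:certificate} supplies one.  An effective
necessary and sufficient condition for mesh-uniform robustness must therefore
restrict the elements, the boundary conditions, or the correction spaces.

\paragraph{Limitations and future work}
The constructed elements are artificial, and their degree grows with the
program.  We prove no undecidability result at a fixed degree or for any
standard element.  The coarse space is a subelement on the same mesh and is
solved exactly; for $\Sigma^0_2$-completeness it is part of the input.  For
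no-slip walls the hardness results use the derivative degrees of freedom of
Remark~\ref{rem:noslip}, and Theorem~\ref{thm:certificate} is proved only for
free slip.  Whether mesh-uniform robustness is decidable for merely continuous
velocities with no-slip walls remains open.

\end{document}
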